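# A DIMENSION-FREE SUPERLINEAR RATE OF CONVERGENCE FOR THE MODIFIED POWELL–ZANGWILL METHOD

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper estimates the progress of the modified Powell–Zangwill (PZM) method in $k$ iterations, where $k$ is not tied to the dimension $n$. The line searches are exact, and the objective function is uniformly convex with a Hessian matrix that is Lipschitz at the minimum point. Let $\Delta$ be the conjugacy of the fixed search directions. From a neighbourhood of the minimum point, whose radius contains $n$ explicitly only through the factor $1/\ln 2n$, $k$ iterations multiply the error in the function value by at most $[(\ln\Delta^{-2}+o(1))/k]^k$. The term $o(1)$ depends only on $k$ and $\Delta$. For an estimate valid in all dimensions, neither the constant $\ln\Delta^{-2}$ nor the order $1/\ln n$ can be improved. Furthermore, the factor $2^{n(2n+1)}\Delta^{-2n}$ in the known $n$-iteration quadratic estimate is reduced to $(2/\Delta)^{O(1)}\ln 2n$.

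## § 1. Introduction

Powell's method [1] minimizes a function of $n$ variables by line searches alone, using its own displacements as new search directions. In [2] W. I. Zangwill added coordinate searches to secure convergence, and in [3] P. L. Toint and F. M. Callier studied superlinear convergence of such methods under hypotheses on the generated points. In [4] He Limin proposed the PZM method, which searches along $n$ fixed independent directions in every iteration, and gave two estimates for it. First, one iteration asymptotically multiplies $f(x)-f(x^*)$ by at most $1-\Delta^2$, where $\Delta\in(0,1]$ is the conjugacy of the fixed directions. Secondly, $n$ iterations square the error, up to a constant which contains a factor of at least $2^{n(2n+1)}\Delta^{-2n}$. The first estimate makes no use of the generated directions, and the second requires $n$ iterations and a very small initial error. This leaves the question of what the generated directions achieve in $k$ iterations, when $n$ may be far larger than $k$.

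For linear problems, superlinear estimates without reference to the dimension were given by R. Winther [5] and I. E. Kaporin [6] for the conjugate gradient method, and by I. Moret [7] for GMRES. For a matrix with unit diagonal, Kaporin's condition number is the same determinant $\Delta^{-2}$. On a quadratic function, PZM method is closely related to the Krylov acceleration of a cycle of projections studied by M. Hegland and J. Rieger [8]. These works concern one fixed matrix. They do not cover PZM method, whose directions lose their conjugacy when $f$ is not quadratic, and whose initial directions are discarded one at a time. The explicit rates of A. Rodomanov and Yu. Nesterov [9] do allow nonquadratic functions, but they are for quasi-Newton methods, which use gradients.

We answer the question for exact line searches and uniformly convex functions whose Hessian matrix is Lipschitz at $x^*$. Section 2 recalls the method. In section 3 we show that, while the generated directions remain nearly conjugate, all the iterations together are governed by a single determinant inequality. We also estimate the extra decrease of $f$ that must accompany a loss of conjugacy. In section 4 we deduce that, with an absolute constant $c$,

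$$\frac{f(x^k)-f(x^*)}{f(x^0)-f(x^*)}\le\left[\frac{c\,(1+\ln\Delta^{-2})}{k}\right]^k\qquad(k\ge1),$$

provided that the initial error, suitably scaled, is at most $(\Delta^2/2)^c/\ln 2n$. Thus $O(1+\ln\Delta^{-2})$ iterations halve the error, where the first estimate of [4] asks for about $\Delta^{-2}\ln2$ when $\Delta$ is small. The main result is that the best numerator, taken over all dimensions, tends to exactly $\ln\Delta^{-2}$ as $k\to\infty$. It is the same as for quadratic functions. In section 5 we show that the factor $\ln 2n$ is necessary.

## § 2. PZM Method

Let $n\ge2$, and let $f$ be a continuously differentiable, strictly convex function on $R^n$ with minimum point $x^*$. We write $S(f,x,d)$ for the minimum point of $f$ on the line $x+Rd$.

The data are a point $x^0$, linearly independent fixed directions $e_1,\dots,e_n$, and arbitrary nonzero variable directions $p_1^1,\dots,p_n^1$. The $k$-th iteration of the method of [4] is as follows.

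Step 1. Put $y_k=S(f,x^{k-1},p_n^k)$.

Step 2. Starting from $y_k$, search successively along $e_1,\dots,e_n$. Call the result $w_k$.

Step 3. Starting from $w_k$, search successively along $p_1^k,\dots,p_n^k$. Call the result $x^k$.

Step 4. Put $q_k=x^k-y_k$ and $(p_1^{k+1},\dots,p_n^{k+1})=(p_2^k,\dots,p_n^k,q_k)$.

In [4] the points $y_k,w_k$ are denoted by $t_1^k,t_{n+1}^k$. We put $q_0=p_n^1$. If $x^*$ is reached, all later points are taken to be $x^*$.

**Lemma 1.** (i) *If $y_k\ne x^*$, then $q_k\neq0$, $y_{k+1}=S(f,y_k,q_k)$, and*

$$f(y_{k+1})\le f(x^k)\le f(w_k)<f(y_k)\le f(x^{k-1}).$$

(ii) *If $k\le n$, the last $k$ searches of Step 3 are along $q_0,\dots,q_{k-1}$, in this order.*

(iii) *Any $x^j\ne x^*$, together with the variable directions then held, can serve as initial data. The method commutes with nonsingular affine changes of variables.*

*Proof.* If $f(w_k)=f(y_k)$, no search in Step 2 moves the point. Then $\nabla f(y_k)$ is orthogonal to every $e_i$, so $y_k=x^*$. This gives the strict inequality and $q_k\ne0$. The line $x^k+Rq_k$ contains $y_k$. The remaining assertions follow directly from Steps 1–4.

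## § 3. Some Estimations

We use the Euclidean norm, the induced matrix norm, and the Hilbert–Schmidt norm $\|\cdot\|_{HS}$. The letters $C,c,c_i,b_i$ denote positive absolute constants, and $C$ may change from place to place. The following assumptions are those of [4].

**Assumption 1.** *$f\in C^2(R^n)$, and $mI\preceq\nabla^2f(x)\preceq MI$ for all $x$, where $m>0$.*

**Assumption 2.** *With $A=\nabla^2f(x^*)$, we have $\|\nabla^2f(x)-A\|\le L\|x-x^*\|$ for all $x$.*

**Definition 1.** *The conjugacy of the fixed directions is*

$$\Delta=(\det A)^{1/2}\,|\det(e_1,\dots,e_n)|\Big/\prod_{i=1}^n(e_i^TAe_i)^{1/2}\in(0,1].$$

*We put*

$$K=\Delta^{-2},\quad\lambda=\ln K,\quad\Lambda=1+\lambda,\quad L_0=Lm^{-3/2},\quad\phi(x)=[2(f(x)-f(x^*))]^{1/2}.$$

The substitution $x\to x^*+A^{-1/2}x$ preserves $\Delta$ and the values of $\phi$. By Lemma 1 we may therefore suppose throughout this section that

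$$x^*=0,\quad f(0)=0,\quad A=I,\quad\|e_i\|=1,\quad\|\nabla^2f(x)-I\|\le L_0\|x\|. \tag{3.1}$$

The next lemma collects standard facts about a Gauss–Seidel sweep. The lower bound for $D$ is Meany's inequality [10], which underlies the first estimate of [4].

**Lemma 2.** *Let $F=(d_1,\dots,d_l)$ have unit columns, and let $U$ be the strictly upper triangular part of $F^TF$. For real numbers $s_i$, let $z_i=z_{i-1}-s_id_i$ and $\xi_i=d_i^Tz_i$ $(1\le i\le l)$.*

(i) $F^Tz_l=\xi-Us$.

(ii) *Suppose that $F=(e_1,\dots,e_n)$. Put $E=I-F(I+U^T)^{-1}F^T$ and $D=I-E^TE$. Then*

$$\|z_n-Ez_0\|\le\|\xi\|,\qquad\|F\|^2\le2K, \tag{3.2}$$

$$\det D=1/K,\qquad I/K\preceq D\preceq I,\qquad\|E\|_{HS}^2\le\lambda. \tag{3.3}$$

*Proof.* (i) Multiply $z_l=z_i-\sum_{h>i}s_hd_h$ by $d_i^T$.

(ii) Put $T=I+U^T$. We have $\xi=F^Tz_0-Ts$, and so $z_n=Ez_0+FT^{-1}\xi$. Since $F^TF=T^TT-UU^T$, we have $\|FT^{-1}\|\le1$.

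The eigenvalues $\mu_i$ of $F^TF$ have sum $n$ and product $1/K$. Hence the nonnegative numbers $\mu_i-1-\ln\mu_i$ have sum $\lambda$. As $\ln\mu\le\mu/2$, each $\mu_i$ is at most $2\Lambda\le2K$. This proves (3.2).

From $F^TF=T+T^T-I$ we get $D=FT^{-T}T^{-1}F^T$. So the eigenvalues $\delta_i$ of $D$ lie in $(0,1]$ and have product $1/K$. Finally, $\|E\|_{HS}^2=\sum(1-\delta_i)\le-\sum\ln\delta_i=\lambda$.

**Lemma 3.** *Suppose that $L_0\phi(z_0)\le1/8$. Put $\Omega=\{x\mid\phi(x)\le\phi(z_0)\}$ and $g(x)=\nabla f(x)-x$.*

(i) *For $x\in\Omega$,*

$$\big|\|x\|-\phi(x)\big|\le2L_0\phi(x)^2,\quad\|g(x)\|\le2L_0\phi(x)^2,\quad\|\nabla^2f(x)-I\|\le2L_0\phi(z_0)\le\tfrac14. \tag{3.4}$$

*If moreover $x'=S(f,x,d)$, then*

$$\tfrac12\|x-x'\|^2\le\phi(x)^2-\phi(x')^2\le2\|x-x'\|^2. \tag{3.5}$$

(ii) *If, in the notation of Lemma 2, $l\le n$ and $z_i=S(f,z_{i-1},d_i)$ for each $i$, then*

$$\|s\|^2\le2[\phi(z_0)^2-\phi(z_l)^2],\qquad\|\xi\|\le CL_0\|F\|^2\ln(2n)\,\phi(z_0)^2. \tag{3.6}$$

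*Proof.* (i) Taylor's formula gives $|\phi(x)^2-\|x\|^2|\le L_0\|x\|^3/3$ and $\|g(x)\|\le L_0\|x\|^2/2$. Thus $L_0\phi\ge\sqrt{2/3}$ on the sphere $L_0\|x\|=1$, and by convexity also outside it. Hence $L_0\|x\|<1$ on $\Omega$, which gives $\|x\|\le2\phi(x)$ and then (3.4). The set $\Omega$ is convex, so Taylor's formula at $x'$ gives (3.5).

(ii) The bound for $s$ follows by summing (3.5). For $\xi$ we use the dyadic splitting from the classical proof of the Rademacher–Menshov theorem. Since the searches are exact, $\xi_i=-d_i^Tg(z_i)$.

For an interval $J=(u,v]\subset(0,l]$ with integer ends, put $g_J=g(z_v)-g(z_u)$. By (3.4),

$$\|g_J\|^2\le4L_0^2\phi(z_0)^2\|F\|^2\sum_{i\in J}s_i^2.$$

Each $(0,i]$ is a disjoint union of intervals of the form $(a2^h,(a+1)2^h]$, with at most one interval for each $h$, $0\le h\le\log_2l$. Therefore

$$-\xi=F^Tg(z_0)+\sum_h\xi^{(h)},$$

where the $i$-th entry of $\xi^{(h)}$ is either zero or $d_i^Tg_J$ for one such interval $J$ of length $2^h$. These intervals are disjoint for fixed $h$, so

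$$\|\xi^{(h)}\|^2\le\sum_J\|F^Tg_J\|^2\le4L_0^2\phi(z_0)^2\|F\|^4\|s\|^2.$$

Since $\|s\|^2\le2\phi(z_0)^2$ and $\|F\|\ge1$, summation over $h$ gives (3.6).

**Lemma 4.** *Let $v_1,\dots,v_k$ satisfy $v_i^Tv_j=\|v_j\|^2$ for $i\le j$, and put $v_{k+1}=v_{k+2}=0$. Then*

$$\prod_{j=1}^k\big(\|v_j\|^2-\|v_{j+2}\|^2\big)\le K^2\prod_{j=1}^kv_j^TDv_j. \tag{3.7}$$

*Proof.* Let $V$ have as columns the $v_j$ with $j\le k$ odd. The differences $v_j-v_{j+2}$ for these $j$ are mutually orthogonal, and they arise from $V$ by column operations of determinant one. Hence

$$\det V^TV=\prod_{j\text{ odd}}\big(\|v_j\|^2-\|v_{j+2}\|^2\big).$$

By eigenvalue interlacing and $0\prec D\preceq I$, the compression of $D$ to any subspace has determinant at least $\det D=1/K$. Together with Hadamard's inequality, this gives

$$\det V^TV\le K\det V^TDV\le K\prod_{j\text{ odd}}v_j^TDv_j.$$

Multiply this by the corresponding inequality for even $j$.

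We now turn to a run of the method.

**Definition 2.** *Put $\phi_j=\phi(y_j)$, $a_j=(\phi_j^2-\phi_{j+1}^2)^{1/2}$ and*

$$\varepsilon=L_0K\ln(2n)\,\phi_1.$$

*When $\phi_j>0$, put*

$$\sigma_j=\frac{\phi(w_j)}{\phi_j},\qquad G_j=(1-\sigma_j^2)\phi_j^2,\qquad\theta_j=\frac{\phi_j^2-\phi_{j+2}^2}{G_j}.$$

*Let $Q_j$ have the columns $q_i/\|q_i\|$ $(0\le i<j)$, and let $\omega_j$ be the Hilbert–Schmidt norm of the strictly upper triangular part of $Q_j^TQ_j$. The loss of conjugacy is measured by*

$$h_j=\|Q_j^Ty_j\|+\omega_ja_j+\varepsilon\phi_j.$$

Lemma 1 shows that $\phi_{j+1}\le\sigma_j\phi_j$, $\sigma_j<1$, $a_j^2\ge G_j$ and $\theta_j\ge1$.

**Lemma 5.** *There is a constant $c_1\ge3$ with the following property. Suppose that $\varepsilon\le1/8$. Then $h_1\le c_1\varepsilon\phi_1$. If $j\le n$, $\phi_j>0$ and $\omega_j\le1/4$, then*

$$h_{j+1}\le c_1\theta_j\sigma_jh_j. \tag{3.8}$$

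*Proof.* Since $L_0\phi_1\le\varepsilon$, Lemma 3 applies to all points from $y_1$ onward. The point $y_i$ minimizes $f$ on a line with direction $q_{i-1}$, so

$$|q_{i-1}^Ty_i|/\|q_{i-1}\|\le\|g(y_i)\|\le2\varepsilon\phi_i. \tag{3.9}$$

As $\omega_1=0$, this gives $h_1\le3\varepsilon\phi_1$.

The whole decrease of $\phi^2$ between $w_j$ and $y_{j+1}$ is $\sigma_j^2\phi_j^2-\phi_{j+1}^2\le\sigma_j^2a_j^2$. Apply Lemmas 2 (i) and 3 (ii) to the searches described in Lemma 1 (ii). Here $\|Q_j\|^2\le3/2$, $\|s\|\le\sqrt2\sigma_ja_j$ and $\|\xi\|\le C\varepsilon\sigma_j\phi_j$. We obtain

$$\|Q_j^Tx^j\|\le C\varepsilon\sigma_j\phi_j+\sqrt2\,\sigma_j\omega_ja_j\le C\sigma_jh_j. \tag{3.10}$$

Write $y_{j+1}=y_j+\alpha q_j$. We have $\alpha>0$, because $f$ is convex and $f(x^j)<f(y_j)$. By (3.5),

$$a_j/\sqrt2\le\alpha\|q_j\|\le\sqrt2a_j,\qquad|1-\alpha|\,\|q_j\|=\|y_{j+1}-x^j\|\le\sqrt2\sigma_ja_j.$$

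Convexity and (3.4) also give

$$G_j\le-2\nabla f(y_j)^Tq_j=2[\nabla f(y_{j+1})-\nabla f(y_j)]^Tq_j\le\tfrac52\alpha\|q_j\|^2\le5a_j^2/\alpha.$$

Put $\beta=a_j^2/G_j$, so that $1\le\beta\le\theta_j$. The last two displays show that

$$\alpha\le5\beta,\qquad|1-\alpha|\le10\beta\sigma_j,\qquad1/\|q_j\|\le5\sqrt2\,\beta/a_j. \tag{3.11}$$

We estimate the three terms of $h_{j+1}$.

(a) We have $Q_j^Ty_{j+1}=(1-\alpha)Q_j^Ty_j+\alpha Q_j^Tx^j$. The remaining entry of $Q_{j+1}^Ty_{j+1}$ is bounded by (3.9). So (3.10) and (3.11) give $\|Q_{j+1}^Ty_{j+1}\|\le C\theta_j\sigma_jh_j$.

(b) By the same two inequalities,

$$\omega_{j+1}\le\omega_j+\|Q_j^T(x^j-y_j)\|/\|q_j\|\le C\beta h_j/a_j.$$

Put $\rho=a_{j+1}^2/a_j^2$. Then $\beta(1+\rho)=\theta_j$, and

$$\frac{\rho}{1+\rho}=\frac{\phi_{j+1}^2-\phi_{j+2}^2}{\phi_j^2-\phi_{j+2}^2}\le\frac{\phi_{j+1}^2}{\phi_j^2}\le\sigma_j^2.$$

Hence $\sqrt\rho\le\sigma_j(1+\rho)$, and $\omega_{j+1}a_{j+1}\le C\theta_j\sigma_jh_j$.

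(c) We have $\varepsilon\phi_{j+1}\le\sigma_j\varepsilon\phi_j\le\sigma_jh_j$.

Adding (a), (b) and (c) proves (3.8).

The factor $\sigma_j$ in (3.8) is essential. It means that, apart from $c_1\theta_j$, the relative loss $h_j/\phi_j$ grows only as far as the complete iteration does better than Step 2 alone. Guided by Lemma 5, we define

$$H_1=c_1\varepsilon\phi_1,\qquad H_{j+1}=c_1\theta_j\sigma_jH_j\quad(\text{when }\phi_j>0). \tag{3.12}$$

**Lemma 6.** *There is a constant $c_2$ with the following property. Let $0<\tau\le1/4$ and $\nu=\tau/(c_2K)$. If $H_k<\nu\phi_k$, then $k\le n-1$ and*

$$\prod_{j=1}^k\theta_j\le2K^2,\qquad\prod_{j=1}^k(1+\sigma_j^2)\le2K^2, \tag{3.13}$$

$$\sum_{j\le k,\ \sigma_j\le\tau}\sigma_j^2\le\lambda_\tau,\qquad\text{where }\lambda_\tau=(1+6\tau)\lambda+\tau. \tag{3.14}$$

*Proof.* The constants $C$ below do not depend on $c_2$, which is taken sufficiently large. For $j\le k$ put $\eta_j=H_j/\phi_j$. By (3.12), $\eta_{j+1}\ge2\eta_j$ for $j<k$. Hence

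$$\varepsilon\le\eta_j<\nu,\qquad\sum_{j=1}^k\eta_j\le2\nu. \tag{3.15}$$

(i) By (3.2) and (3.6), $\|w_j-Ey_j\|\le C\varepsilon\phi_j$. With (3.4) this gives

$$\big|\|y_j\|^2-\phi_j^2\big|+\big|\|Ey_j\|^2-\sigma_j^2\phi_j^2\big|\le C\varepsilon\phi_j^2. \tag{3.16}$$

Since $D\succeq I/K$ and $\varepsilon<\nu$, it follows that

$$a_j^2\ge G_j\ge\phi_j^2/(2K)\qquad(j\le k). \tag{3.17}$$

If $h_j\le H_j$, then $\omega_j\le H_j/a_j\le\sqrt{2K}\,\nu\le1/4$. Lemma 5 and induction therefore give $h_j\le H_j$ and $\omega_j\le1/4$ for all $j\le\min\{k,n\}$. For these $j$ we have $Q_j^TQ_j\succeq I/2$.

Let $v_j$ be the orthogonal projection of $y_j$ on the orthogonal complement of the range of $Q_j$. Then

$$\|y_j-v_j\|\le\sqrt2\,\|Q_j^Ty_j\|\le\sqrt2\,\eta_j\phi_j.$$

Combining this with (3.16), we get

$$\big|\|v_j\|^2-\phi_j^2\big|+\big|\|Ev_j\|^2-\sigma_j^2\phi_j^2\big|\le C\eta_j\phi_j^2. \tag{3.18}$$

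In particular $v_j\ne0$. Since $Q_j$ has rank $j$, this excludes $j=n$, and so $k\le n-1$.

The difference $y_j-y_1$ lies in the range of $Q_j$. Thus the $v_j$ are the projections of the single vector $y_1$ on a decreasing sequence of subspaces, and $v_i^Tv_j=\|v_j\|^2$ for $i\le j$.

(ii) Put $\psi_j=\phi_j$ for $j\le k$, and $\psi_j=0$, $v_j=0$ for $j>k$. Consider

$$P=\prod_{j=1}^k\frac{\psi_j^2-\psi_{j+2}^2}{G_j}.$$

By (3.17), the numerator and denominator of the $j$-th factor are both at least $\phi_j^2/(2K)$. Replace them by $\|v_j\|^2-\|v_{j+2}\|^2$ and $v_j^TDv_j$ respectively. By (3.18), the sum of all the relative changes is at most $CK\sum\eta_j\le C/c_2$. Lemma 4 therefore gives $P\le2K^2$.

Clearly $\prod\theta_j\le P$. Also $\phi_{j+2}\le\sigma_j\sigma_{j+1}\phi_j$, and $1-st\ge[(1-s^2)(1-t^2)]^{1/2}$ for $s,t\in[0,1]$. Hence

$$P\ge\frac{\prod_{j=1}^{k-2}(1-\sigma_j^2\sigma_{j+1}^2)}{\prod_{j=1}^k(1-\sigma_j^2)}\ge\prod_{j=1}^k\frac{1-\sigma_j^4}{1-\sigma_j^2}=\prod_{j=1}^k(1+\sigma_j^2).$$

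This proves (3.13).

(iii) Let $J=\{j\le k\mid\sigma_j\le\tau\}$ and $u_j=v_j/\|v_j\|$. If $i\in J$ and $j$ is the $d$-th element of $J$ after $i$, then

$$0\le u_i^Tu_j=\|v_j\|/\|v_i\|\le2\phi_j/\phi_i\le2\tau^d.$$

So the Gram matrix of $\{u_j\}_{j\in J}$ has row sums, and hence norm, at most $1+4\tau/(1-\tau)\le1+6\tau$. By (3.3),

$$\sum_{j\in J}\|Eu_j\|^2\le(1+6\tau)\|E\|_{HS}^2\le(1+6\tau)\lambda.$$

By (3.18), $\sigma_j^2\le\|Eu_j\|^2+C\eta_j$. Now (3.15) gives (3.14).

From here on, $(t/l)^l$ is read as $1$ and $l\ln(l/t)$ as $0$ when $l=0$.

**Lemma 7.** *There is a constant $c_3\ge4$ with the following property. Let $\phi_1>0$, $0<\tau\le1/4$ and $k_0=\lceil4\Lambda/\tau^2\rceil$. Then there is an integer $l$, $0\le l\le n-1$, such that*

$$\phi_{k+1}^2\le(4\Lambda/k)^k\,\phi_1^2\qquad(0\le k\le l), \tag{3.19}$$

$$\phi_{k+1}^2\le[\lambda_\tau/(k-k_0)]^{k-k_0}\,\phi_1^2\qquad(k_0<k\le l), \tag{3.20}$$

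$$\phi_{l+1}^2\le(c_3K^3\varepsilon/\tau)^2\,(c_3\Lambda/l)^l\,\phi_1^2. \tag{3.21}$$

*Proof.* Let $l$ be the largest index with $H_l<\nu\phi_l$, and let $l=0$ if there is none. By Lemma 6, $l\le n-1$. Since $H_j/\phi_j$ is nondecreasing, Lemma 6 applies to every $k$ with $1\le k\le l$.

As $\ln(1+t)\ge t/2$ on $[0,1]$, (3.13) gives $\sum_{j\le k}\sigma_j^2\le4\Lambda$. By the inequality of the arithmetic and geometric means,

$$\phi_{k+1}^2/\phi_1^2\le\prod_{j\le k}\sigma_j^2\le(4\Lambda/k)^k.$$

This is (3.19). At most $k_0$ of these $\sigma_j$ exceed $\tau$. Applying the same inequality to $k-k_0$ of the others, and using (3.14), we get (3.20). Finally, the maximality of $l$ gives

$$\nu\phi_{l+1}\le H_{l+1}=c_1^{l+1}\varepsilon\phi_1\prod_{j\le l}\theta_j\sigma_j\le2c_1K^2\varepsilon\phi_1(4c_1^2\Lambda/l)^{l/2}.$$

So (3.21) holds with $c_3=\max\{2c_1c_2,\,4c_1^2\}$.

## § 4. Convergence Rate

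In this section $c$ is a sufficiently large absolute constant, and

$$\Gamma=Lm^{-3/2}(2\Delta^{-2})^c\ln(2n).$$

No condition is placed on the nonzero initial variable directions.

**Theorem 1.** *Suppose that $f$ satisfies Assumptions 1, 2. For every initial point and every $k\ge0$, the iterative points of PZM method satisfy*

$$\phi(x^{k+n})\le\Gamma\phi(x^k)^2,\qquad\|x^{k+n}-x^*\|\le Mm^{-1/2}\,\Gamma\,\|x^k-x^*\|^2. \tag{4.1}$$

*Proof.* By Lemma 1 we may take $k=0$ and $\phi_1>0$. Use Lemma 7 with $\tau=1/4$. Since $(c_3\Lambda/l)^l\le\mathrm e^{c_3\Lambda}=(\mathrm eK)^{c_3}$ and $l+1\le n$, (3.21) gives

$$\phi(x^n)\le\phi_n\le\phi_{l+1}\le4c_3K^4(\mathrm eK)^{c_3/2}L_0\ln(2n)\,\phi_1^2\le\Gamma\phi(x^0)^2.$$

The second inequality of (4.1) follows from $m\|x-x^*\|^2\le\phi(x)^2\le M\|x-x^*\|^2$.

**Theorem 2.** *Suppose that $f$ satisfies Assumptions 1, 2 and that*

$$\Gamma\phi(x^0)\le1. \tag{4.2}$$

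*Then, for all $k\ge1$,*

$$f(x^k)-f(x^*)\le\left[\frac{c\,(1+\ln\Delta^{-2})}{k}\right]^k[f(x^0)-f(x^*)]. \tag{4.3}$$

*Proof.* We may suppose $\phi_1>0$. Put $\gamma(k)=\ln(\phi_1^2/\phi_{k+1}^2)\in[0,\infty]$, which is nondecreasing in $k$. Let $b_1=20c_3$ and $b_2=c_3+\mathrm e^3b_1$. For large $c$, (4.2) implies $4c_3K^3\varepsilon\le\mathrm e^{-b_2\Lambda/2}$.

Suppose that $\gamma(j)<\infty$, and regard $x^j$ as a new initial point. This replaces $\varepsilon$ by $\varepsilon\mathrm e^{-\gamma(j)/2}$. Lemma 7 then provides an integer $l\ge0$ such that

$$\gamma(j+i)\ge\gamma(j)+i\ln\frac{i}{c_3\Lambda}\qquad(0\le i\le l), \tag{4.4}$$

$$\gamma(j+l)\ge2\gamma(j)+l\ln\frac{l}{c_3\Lambda}+b_2\Lambda+2\ln(4\tau). \tag{4.5}$$

We take $\tau=1/4$ and prove by induction that

$$\gamma(k)\ge k\ln\frac{k}{b_1\Lambda}\qquad(k\ge0). \tag{4.6}$$

This is trivial if $k\le b_1\Lambda$ or $\gamma(k)=\infty$. Otherwise put $t=\ln(k/(b_1\Lambda))>0$, $j=\lceil2k/3\rceil$ and $i=k-j$. Since $k>80$, we have $i\ge k/4$ and $j\le3i$. The induction hypothesis gives $\gamma(j)\ge j(t-\frac12)$. There are two cases.

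(a) If $i\le l$, then (4.4) gives

$$\gamma(k)\ge j(t-\tfrac12)+i(t+\ln5)\ge kt.$$

(b) If $i>l$, we use (4.5) and $l\ln(l/(c_3\Lambda))\ge-c_3\Lambda$ to get

$$\gamma(k)\ge2j(t-\tfrac12)+\mathrm e^3b_1\Lambda\ge kt+k(t/3-1)+\mathrm e^3b_1\Lambda.$$

The right side is at least $kt$, because either $t\ge3$ or $k\le\mathrm e^3b_1\Lambda$.

This proves (4.6). Since $\phi(x^k)\le\phi_k$ and $\phi_1\le\phi(x^0)$, we obtain

$$\frac{\phi(x^k)^2}{\phi(x^0)^2}\le\Big(\frac{b_1\Lambda}{k-1}\Big)^{k-1}\le\Big(\frac{\mathrm eb_1\Lambda}{k}\Big)^k,$$

which gives (4.3).

**Definition 3.** *Let $W_k(\Delta)$ be the supremum of*

$$\frac{f(x^k)-f(x^*)}{f(x^0)-f(x^*)}$$

*over all dimensions $n$, all functions satisfying Assumptions 1, 2, all fixed directions of conjugacy $\Delta$, all nonzero initial variable directions, and all $x^0\ne x^*$ satisfying (4.2).*

**Theorem 3.** *For every $\Delta\in(0,1]$,*

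$$\lim_{k\to\infty}k\,W_k(\Delta)^{1/k}=\ln\Delta^{-2}. \tag{4.7}$$

*Moreover, if $\Delta<1$, quadratic functions of $k+2$ variables show that*

$$W_k(\Delta)\ge\frac1{k+1}\min\Big\{1,\frac{\ln\Delta^{-2}}k\Big\}^k,\qquad\text{and}\qquad W_k(\Delta)\ge\frac12\ \text{ if }k\le\log_3\Delta^{-2}. \tag{4.8}$$

*Proof.* (i) We first prove the upper bound. Fix $\tau\in(0,1/4]$. The symbols $O$ and $o$ refer to $k\to\infty$, with bounds depending only on $\tau$ and $\Delta$. We claim that

$$\gamma(k)\ge k\ln(k/\lambda_\tau)-o(k). \tag{4.9}$$

We may suppose $\gamma(k)<\infty$. Put $j=\lceil k/\sqrt{\ln k}\,\rceil$ and $i=k-j$. By (4.6),

$$\gamma(j)\ge j\ln k-o(k)\ge k\sqrt{\ln k}-o(k). \tag{4.10}$$

Apply Lemma 7 with the initial point $x^j$, and let $l$ be the integer it provides.

(a) If $i\le l$, then (3.20) and (4.10) give

$$\gamma(k)\ge j\ln k+(i-k_0)\ln\frac{i-k_0}{\lambda_\tau}-o(k)=k\ln\frac k{\lambda_\tau}-o(k).$$

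(b) If $i>l$, put $i'=i-l$. The point $x^{j+l}$ also satisfies (4.2), so (4.6) applies to the run which starts there. With (4.5) we get

$$\gamma(k)\ge2\gamma(j)+l\ln\frac l{b_1\Lambda}+i'\ln\frac{i'}{b_1\Lambda}-O(1).$$

Estimate one of the two terms $\gamma(j)$ by (4.6), and the other by (4.10). Since $j+l+i'=k$ and $t\ln t$ is convex,

$$\gamma(k)\ge k\ln\frac k{3b_1\Lambda}+k\sqrt{\ln k}-o(k).$$

For large $k$ this exceeds $k\ln(k/\lambda_\tau)$.

Thus (4.9) holds in both cases. Since $\phi(x^{k+1})^2\le\mathrm e^{-\gamma(k)}\phi(x^0)^2$, we have $\limsup kW_k^{1/k}\le\lambda_\tau$. Letting $\tau\to0$ gives $\limsup kW_k^{1/k}\le\lambda$. This settles the case $\Delta=1$.

(ii) For $\Delta<1$ we use a chain construction, of the kind familiar from lower bounds for gradient methods. Let $n=k+2$ and $f(x)=\|x\|^2/2$. Then $L=0$, and (4.2) holds for every $x^0$. Let $u_1,\dots,u_n$ be an orthonormal basis, and put

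$$\rho=K^{1/k}-1,\qquad g_i=u_i-\sqrt\rho\,u_{i-1}\quad(2\le i\le k+1).$$

Take the fixed directions $g_{k+1},g_k,\dots,g_2,u_1,u_n$, in this order. Their determinant is $\pm1$, so their conjugacy is $(1+\rho)^{-k/2}=\Delta$. Take

$$p_1^1=\dots=p_n^1=u_n,\qquad x^0=\sum_{i=1}^{k+1}\rho^{(i-1)/2}u_i.$$

All the points generated are orthogonal to $u_n$, so searches along $u_n$ do nothing. Let $V_j$ be the span of $u_1,\dots,u_j$, with $V_0=\{0\}$. We have $y_1=x^0$.

Suppose that $j\le k$, $y_j\in x^0+V_{j-1}$ and $q_1,\dots,q_{j-1}\in V_{j-1}$. Then $y_j$ is orthogonal to $g_{k+1},\dots,g_{j+1}$, so these searches leave it fixed. Every later direction in this iteration is $u_n$ or lies in $V_j$. Hence $x^j,y_{j+1}\in x^0+V_j$ and $q_j\in V_j$.

By induction $x^k\in x^0+V_k$, so that $\|x^k\|^2\ge\rho^k$ and

$$W_k(\Delta)\ge\frac{\rho^k}{1+\rho+\dots+\rho^k}.$$

Now $\rho\ge\lambda/k$, and $\rho\ge2$ when $k\le\log_3K$. This gives (4.8), and with it the lower bound in (4.7).

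## § 5. Size of the Neighbourhood

It remains to ask whether the dimension must appear in (4.2). Our example uses the Hilbert matrix, which is bounded although its triangular part has norm of order $\ln n$ [11]. That this phenomenon slows down Gauss–Seidel sweeps is due to P. Oswald [12]. The interpolation weights below are of the kind used in the worst-case analysis of GMRES for normal matrices [13].

**Theorem 4.** *For each $k\ge1$ there is a number $R_k$ with the following property. For every sufficiently large $n$ there are a smooth function $f$ on $R^n$, satisfying Assumptions 1, 2 with $m=1/2$, $M=2$, $A=I$, and initial data with the coordinate vectors as fixed directions (so that $\Delta=1$), such that*

$$L\ln(2n)\,\phi(x^0)\le R_k,\qquad f(x^k)-f(x^*)\ge\tfrac12[f(x^0)-f(x^*)]>0. \tag{5.1}$$

*Consequently, whatever the value of $c$, Theorem 2 is false if $\ln(2n)$ in $\Gamma$ is replaced by a function which is $o(\ln n)$.*

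*Proof.* Here $k$ is fixed, $O$ and $o$ refer to $n\to\infty$, and $\mathrm i=\sqrt{-1}$.

(i) Take $0<\zeta_0<\dots<\zeta_k$ and put $\beta_h=1/(1+\mathrm i\zeta_h)$. Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $\beta_h$, and put $\Sigma=\sum_h|\ell_h(0)|$. If $\zeta_k\to\infty$ with the other $\zeta_h$ fixed, then $\beta_k\to0$ and $\Sigma\to1$. So we can fix the $\zeta_h$ in such a way that $\Sigma^2\le4/3$.

Put $\mu_h=|\ell_h(0)|/\Sigma>0$. For a polynomial $p$ of degree at most $k$ with $p(0)=1$, we have $\sum_h\ell_h(0)p(\beta_h)=1$. Schwarz's inequality gives

$$\sum_h\mu_h|p(\beta_h)|^2\ge\Sigma^{-2}\ge\tfrac34. \tag{5.2}$$

(ii) Put $N=\lfloor(n-1)/2\rfloor$ and $\delta=\zeta_k/\ln N$. Let $Y$ be the $N\times N$ matrix with $Y_{uv}=1/(u-v)$ for $u>v$ and zero entries elsewhere. Put $Z=\mathrm i(Y-Y^T)$. This matrix is Hermitian with zero diagonal, and Hilbert's inequality states that $\|Z\|\le\pi$.

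Identify $\mathbb C^N$ with the first $2N$ coordinates of $R^n$, listing the real and imaginary parts of each entry consecutively. Extend $Z$ by zero to a real symmetric matrix on $R^n$, and put

$$\tilde f(x)=\tfrac12x^T(I+\delta Z)x.$$

For $\tilde f$, a sweep along the coordinate vectors maps $z\in\mathbb C^N$ to $z-Bz$, where

$$B=(I+\mathrm i\delta Y)^{-1}(I+\delta Z).$$

The Hermitian part of $I+\mathrm i\delta Y$ is $I+\delta Z/2$. So, for large $n$, $\|(I+\mathrm i\delta Y)^{-1}\|\le2$ and $\|B\|\le4$.

Put $N_h=\lceil\mathrm e^{\zeta_h/\delta}\rceil\le N$. Let $z_h\in\mathbb C^N$ have its last $N_h$ entries equal to $N_h^{-1/2}$ and the others zero. These unit vectors are asymptotically orthogonal, since $N_h/N_{h+1}\to0$. The last $N_h$ entries of $Yz_h$ are

$$N_h^{-1/2}\sum_{v=1}^{u-1}\frac1v=N_h^{-1/2}(\ln u+O(1))\qquad(u=1,\dots,N_h),$$

and its other entries vanish. Also

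$$\frac1{N_h}\sum_{u=1}^{N_h}\ln^2\frac{u}{N_h}\le\int_0^1\ln^2t\,dt=2.$$

Hence $\|\delta Yz_h-\zeta_hz_h\|=O(\delta)$, and therefore $\|Bz_h-\beta_hz_h\|=O(\delta)$.

Take $x^0=\sum_h\sqrt{\mu_h}\,z_h$. Then $\|x^0\|\to1$, and for every $p$ of degree at most $k$,

$$\|p(B)x^0\|^2\to\sum_h\mu_h|p(\beta_h)|^2.$$

Both sides are quadratic forms in the coefficients of $p$, and the limit is positive definite. By (5.2), for all large $n$,

$$\|p(B)x^0\|^2\ge\tfrac23\qquad\text{whenever }\deg p\le k,\ p(0)=1. \tag{5.3}$$

(iii) Run the method on $\tilde f$, with every initial variable direction equal to the last coordinate vector. The points remain in $\mathbb C^N$, so searches along that vector do nothing. Let $\mathcal K_j$ be the real span of $Bx^0,\dots,B^jx^0$. Since $y_1=x^0$ and $w_j=y_j-By_j$, induction gives

$$x^j,\ y_{j+1}\in x^0+\mathcal K_j,\qquad q_j\in\mathcal K_j.$$

So $\|x^k\|^2\ge2/3$ by (5.3). Because $\tilde f$ decreases along the run and $\delta\to0$, every point visited in the first $k$ iterations has norm greater than $1/2$ for large $n$.

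Fix a smooth function $\chi$ which vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. Put

$$f(x)=\tfrac12\|x\|^2+\tfrac\delta2\,\chi(\|x\|)\,x^TZx.$$

Then $\|\nabla^2f(x)-I\|\le C\delta$ everywhere, and $\nabla^2f(x)=I$ for $\|x\|\le1/4$. For large $n$, Assumptions 1, 2 therefore hold with $x^*=0$, $A=I$, $m=1/2$, $M=2$ and $L=4C\delta$.

The functions $f$ and $\tilde f$ are strictly convex, and they agree near every point visited in the first $k$ iterations. So these iterations are the same for both, and $f(x^k)/f(x^0)\ge2/3-o(1)$. Finally, $\phi(x^0)\le2$ and $\delta\ln(2n)\le2\zeta_k$ for large $n$. This proves (5.1).

For the last assertion, choose $k>2c$, so that $(c/k)^k<1/2$. For large $n$ the example satisfies the weakened form of (4.2) and violates (4.3).

**Remark.** Since PZM method converges globally under Assumption 1 [4], every run satisfies (4.2) from some iteration onward. For a quadratic function (4.2) always holds. In that case all the $\eta_j$ in Lemma 6 vanish, and its proof gives one inequality for the entire run:

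$$\prod_{j:\ y_j\ne x^*}\left(1+\frac{f(y_{j+1})-f(x^*)}{f(y_j)-f(x^*)}\right)\le\Delta^{-4}.$$

The estimates are of most use when $\ln\Delta^{-2}$ is much smaller than $n$. For example, let the fixed directions be the coordinate vectors, and let $A$ have unit diagonal and eigenvalues $\mu_i$. Then

$$\ln\Delta^{-2}=\sum_i(\mu_i-1-\ln\mu_i)\le\frac{\|A-I\|_{HS}^2}{2\min_i\mu_i}.$$

This stays bounded as $n\to\infty$ for uniformly positive definite perturbations of the identity with bounded Hilbert–Schmidt norm. For fixed $n$ and large $k$, the estimate of Theorem 1 is eventually the stronger one. We have not optimized $c$, and we do not claim that the power of $\Delta$ in (4.2) is necessary.
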